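\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of the Minimax Lower Bounds\\
for Generalization and Transportation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A treatment effect is often needed for a population other than the one in
which it was studied. Zeng, Kennedy, Bodnar and Naimi showed that, with $d$
covariates and nuisance functions of average smoothness $s$, the minimax error
for a generalized or transported effect is at least of order
$\max\{n^{-4s/(4s+d)},n^{-1/2}\}$. Their proof depends on a general theorem of
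Robins, Tchetgen Tchetgen, Li and van der Vaart on the Hellinger distance
between two mixtures of product measures. We give a short proof that does not
use this theorem. Our two hypotheses differ only in the relative sign of two
nuisance perturbations, so their mixture likelihoods are exactly
$p_0\prod_j(1+r_j)$ and $p_0\prod_j(1-r_j)$. The lower bound then follows from
the Cauchy--Schwarz inequality and the second moment of a binomial variable.
One construction covers both functionals, whichever nuisance function is
smoother. We also include a brief joint derivation of the efficiency bounds and
the doubly robust expansions.
\end{abstract}

\section{Introduction}

The participants in a trial or an observational study may differ from the
people for whom a decision has to be made. If they differ in covariates that
modify the treatment effect, the effect found in the source population must be
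adjusted before it is applied to the target population. The adjustment involves
unknown functions, such as the outcome regression and the probability of
participation, and the smoothness of these functions limits the accuracy of any
method.

Several estimators are available for this problem; see
\citet{rudolph2017} and \citet{dahabreh2019,dahabreh2020}. \citet{zeng2023}
studied its fundamental limits. They proved that doubly robust estimators are
efficient when the nuisance functions are estimated well enough. Their
Theorem~6, which is our main subject, gives a minimax lower bound over H\"older
classes and shows that the parametric rate is out of reach when the average
smoothness is below $d/4$.

Lower bounds of this kind are obtained by perturbing a distribution with many
small bumps of random sign. \citet{birge1995} compared the resulting mixture
with a single distribution. To allow two nuisance functions of unequal
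smoothness, \citet{robins2009} compared two mixtures, and proved a general bound
on their Hellinger distance in terms of three cellwise discrepancies. They used
it to obtain the same rate for a mean with outcomes missing at random, and
their argument is the closest predecessor of ours. Both \citet{zeng2023} and
\citet{kennedy2024} quote this bound, while \citet{liu2021} and
\citet{liu2026} develop $\chi^2$ versions of it. However, the comparison of the
two mixtures is the difficult step, so a complete proof along these lines has
to include a proof of the general bound. One must then estimate the three
discrepancies, and change the null hypothesis according to which nuisance
function is rougher.

In this work we replace these steps by an exact identity. We perturb both
nuisance functions under both hypotheses, with equal signs under one and
opposite signs under the other. The two mixtures can then be written in closed
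form, and their geometric mean has an immediate pointwise lower bound. The bump
functions, their scale and the use of shared signs come from
\citet{birge1995} and \citet{robins2009}, and the reduction to two mixtures is
Le Cam's method \citep{lecam1973}. The identity uses two elementary rules for
binary variables: log odds add over independent observations, and posterior
means multiply over independently observed signs. These rules are familiar from
decoding \citep{gallager1962} and from information bounds for spin
synchronization \citep{abbe2018}. Our contribution is to arrange the hypotheses
so that these rules do the work of the Hellinger theorem. To our knowledge, the
lower bound has not been proved in this way before.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:minimax} states
the main theorem and explains the argument. Section~\ref{sec:eff} states the
companion efficiency results, and Section~\ref{sec:disc} discusses the scope of
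the method. Complete proofs are in the appendix. The proof of the main theorem
consists of Appendices~\ref{app:background} and~\ref{app:minimax} and quotes no
result from the literature.

\section{Preliminaries}\label{sec:prelim}

In this section we recall the setting of \citet{zeng2023}.

\subsection{Data Structure}

We observe $n$ independent units from a distribution $\PP$. For a source unit
($S=1$) we record covariates $X\in\mathbb R^d$, a binary treatment $A$ and an
outcome $Y$. For a target unit ($S=0$) we record only a subvector $V$ of $X$.
We fix a treatment level $a$ and put $T=I(S=1,A=a)$. A term multiplied by $S$
or $T$ is read as zero when that indicator vanishes.

\subsection{Nuisance Functions \& Effects of Interest}

The nuisance functions are
\begin{align*}
\rho(V)&=\PP(S=1\mid V), & \pi_a(X)&=\PP(A=a\mid X,S=1),\\
\mu_a(X)&=\E(Y\mid X,T=1), & \tau_a(V)&=\E\{\mu_a(X)\mid V,S=1\},
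\end{align*}
where $\rho$ and $\pi_a$ are positive. The generalization and transportation
functionals are
\[
\psi_a=\E\{\tau_a(V)\},\qquad \theta_a=\E\{\tau_a(V)\mid S=0\}.
\]
Under consistency and exchangeability assumptions they are the mean potential
outcomes in the whole population and in the population with $S=0$. We treat
them as functionals of $\PP$.

\subsection{Other Notation}

A function is $\gamma$-smooth if its partial derivatives of order at most
$\lfloor\gamma\rfloor$ are continuous and bounded by a fixed constant $C$, and
those of order $\lfloor\gamma\rfloor$ change by at most
$C\|x-x'\|_2^{\gamma-\lfloor\gamma\rfloor}$ between $x$ and $x'$. We write
$\PP_n$ for the sample average and $\|\cdot\|$ for the $L_2(\PP)$ norm.

\section{Minimax Lower Bounds}\label{sec:minimax}

In this section $V=X$, and $X$ has a density $f$ on $[0,1]^d$. Let
$\mathcal P_{\rm ge}$ be the class of distributions for which
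\[
\frac1{\rho\pi_a}\text{ is $\alpha$-smooth},\qquad
\mu_a\text{ is $\beta$-smooth},\qquad f\rho\pi_a=\frac12,\qquad
\rho\pi_a,\ \mu_a\in[\epsilon_0,1-\epsilon_0].
\]
Define $\mathcal P_{\rm tr}$ in the same way, with $(1-\rho)/(\rho\pi_a)$ in
place of $1/(\rho\pi_a)$. We take $0<\epsilon_0<1/2$, with $C>2$ for
$\mathcal P_{\rm ge}$ and $C>1/2$ for $\mathcal P_{\rm tr}$. These conventions
leave room to perturb the constant values $1/(\rho\pi_a)=2$ and
$(1-\rho)/(\rho\pi_a)=\mu_a=1/2$. They are implicit in the original proof,
which perturbs the same values.

\begin{theorem}[Theorem 6 of \citealp{zeng2023}]\label{thm:minimax}
Let $\alpha,\beta>0$ and $s=(\alpha+\beta)/2$. There is a constant $c_0>0$,
depending only on $(\alpha,\beta,d,C,\epsilon_0)$, such that for every $n\ge1$
both
\[
\inf_{\widehat\psi_a}\sup_{\PP\in\mathcal P_{\rm ge}}
\bigl\{\E_\PP(\widehat\psi_a-\psi_a)^2\bigr\}^{1/2}
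\qquad\text{and}\qquad
\inf_{\widehat\theta_a}\sup_{\PP\in\mathcal P_{\rm tr}}
\bigl\{\E_\PP(\widehat\theta_a-\theta_a)^2\bigr\}^{1/2}
\]
are at least
\[
c_0\times
\begin{cases}
n^{-4s/(4s+d)} & \text{if } s<d/4,\\
n^{-1/2} & \text{otherwise.}
\end{cases}
\]
\end{theorem}

The argument can be understood one cube at a time. Divide $[0,1]^d$ into small
cubes. In cube $j$, add a bump with sign $\lambda_j$ to the target covariate
density and a bump with sign $\lambda_j'$ to the outcome regression. Both
functionals increase if the signs agree and decrease if they disagree. Since
every function of a sign is affine, the likelihood of the sample has the form
\[
p_0\prod_j(1+\lambda_jM_j)(1+\lambda_j'M_j').
\]
Here $p_0$ is the marginal density of the data when all signs are independent
and uniform, and $M_j,M_j'$ are the posterior means of the signs under that
prior. Averaging over $\lambda$ with $\lambda'=\pm\lambda$ gives
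\[
p_\pm=p_0\prod_j(1\pm M_jM_j'),
\qquad\text{and hence}\qquad
\sqrt{p_+p_-}\ \ge\ p_0\Bigl\{1-\sum_j(M_jM_j')^2\Bigr\}.
\]
This line takes the place of the Hellinger theorem. Each posterior mean is at
most twice the height of its bump times the number of observations informative
about it, so it only remains to count observations in a cube.

The identity also explains why unequal smoothness needs no special treatment.
All the evidence for the presence of either perturbation is in the common
factor $p_0$. We never have to estimate this factor, because it is a
probability density. The two heights enter only through their product, and so
only $\alpha+\beta$ matters.

\begin{remark}
In our construction the source covariates are uniform and $\pi_a\equiv2/3$.
The lower bound therefore holds even when the source study is a randomized
trial with a known design. The original construction for $\theta_a$ instead
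keeps $\rho$ constant and perturbs $\pi_a$.
\end{remark}

\section{Efficiency Theory and Doubly Robust Estimation}\label{sec:eff}

In this section we return to general $V\subseteq X$ and state the results that
complement Theorem~\ref{thm:minimax} at the parametric rate. To treat both
functionals together, put
\[
(G,w)=\Bigl(1,\ \frac1\rho\Bigr)\ \text{ for generalization},\qquad
(G,w)=\Bigl(1-S,\ \frac1\rho-1\Bigr)\ \text{ for transportation}.
\]
In both cases $\E(Sw\mid V)=\E(G\mid V)$, and the functional is
$\chi=\E(G\tau_a)/q$, where $q=\E G$ is assumed positive. Define
\[
\varphi=Sw\Bigl\{\frac{I(A=a)(Y-\mu_a)}{\pi_a}+\mu_a-\tau_a\Bigr\}+G\tau_a,
\qquad \phi=\frac{\varphi-\chi G}{q},
\]
and
\[
\sigma^2=\frac1{q^2}\,\E\Bigl[\frac{Sw^2}{\pi_a}\Var(Y\mid X,T=1)
+\rho w^2\Var(\mu_a\mid V,S=1)+G(\tau_a-\chi)^2\Bigr].
\]
As usual, we assume that $\sigma^2$ is finite and that the regression functions
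and their estimates are integrable. The doubly robust estimator is
$\widehat\chi^{dr}=\PP_n\widehat\varphi/\PP_nG$, where $\widehat\varphi$ is
$\varphi$ with estimated nuisance functions. The next theorem collects Lemma~1,
Theorems~3--5 and Corollary~1 of \citet{zeng2023}.

\begin{theorem}\label{thm:eff}
\textup{(i)} In the nonparametric model, $\phi$ is the efficient influence
function of $\chi$, its variance is $\sigma^2$, and every estimator
$\widehat\chi$ satisfies
\[
\inf_{\delta>0}\liminf_{n\to\infty}\sup_{\QQ:\,{\rm TV}(\PP,\QQ)<\delta}
n\,\E_\QQ\{\widehat\chi-\chi(\QQ)\}^2\ge\sigma^2 .
\]
\textup{(ii)} Suppose that the nuisance estimates come from an independent
sample, that $\widehat\rho,\widehat\pi_a\ge\epsilon>0$, and that
$\|\widehat\varphi-\varphi\|=o_\PP(1)$. Put
$R_n=\|\widehat\mu_a-\mu_a\|\|\widehat\pi_a-\pi_a\|
+\|\widehat\rho-\rho\|\|\widehat\tau_a-\tau_a\|$. Then
\[
\widehat\chi^{dr}-\chi=\PP_n\phi+O_\PP(R_n)+o_\PP(n^{-1/2}).
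\]
In particular, if $R_n=o_\PP(n^{-1/2})$, then
$\sqrt n(\widehat\chi^{dr}-\chi)$ converges in distribution to $N(0,\sigma^2)$.
\end{theorem}

Both parts follow from one formula for the bias of $\varphi$ at incorrect
nuisance values, so the term-by-term score calculations of the original proof
are not needed. Reading an influence function from a second-order remainder is
a standard technique \citep{kennedy2022}, and we claim no new idea in this part.

\section{Discussion}\label{sec:disc}

We have proved the minimax lower bounds for generalization and transportation
by computing two mixture likelihoods exactly. The computation needs the
likelihood to split into one factor for each nuisance function. This holds here
because the target units carry the information about the covariate shift, and
the source outcomes carry the information about the regression. The theorem of
\citet{robins2009} requires no such splitting and remains the more general
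tool. We have not revisited the higher-order estimators of \citet{zeng2023},
or their question about the minimax rate when $V$ is a strict subvector of $X$.
It would be interesting to know whether a similar choice of signs helps with
that question.

\appendix
\section*{Appendix}

\section{Background}\label{app:background}

We use Le Cam's method in the following form.

\begin{lemma}\label{lem:lecam}
Let $\chi$ be a functional on a class $\mathcal P$, and let $\Delta>0$. For each
sign, let $p_\pm$ be the density of an average of finitely many laws $\PP^n$
with $\PP\in\mathcal P$ and $\chi(\PP)=\chi_0\pm\Delta$. Suppose that
\[
p_\pm=p_0\prod_{j}(1\pm r_j)
\]
for a probability density $p_0$ and finitely many statistics $r_j$ with
$|r_j|\le1$. Then, writing $\E_0$ for expectation under $p_0$, every estimator
$\widehat\chi$ satisfies
\[
R:=\sup_{\PP\in\mathcal P}\bigl[\E_\PP\{\widehat\chi-\chi(\PP)\}^2\bigr]^{1/2}
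\ \ge\ \Delta\Bigl(1-\sum_j\E_0r_j^2\Bigr).
\]
\end{lemma}

\begin{proof}
Multiply the inequality
$2\Delta\le|\widehat\chi-\chi_0-\Delta|+|\widehat\chi-\chi_0+\Delta|$ by
$\sqrt{p_+p_-}$ and integrate. By Cauchy--Schwarz, the two terms on the right
are at most $\{\int(\widehat\chi-\chi_0\mp\Delta)^2p_\pm\}^{1/2}\le R$. Thus
$R\ge\Delta\int\sqrt{p_+p_-}$. Finally,
\[
\sqrt{p_+p_-}=p_0\prod_j\sqrt{1-r_j^2}\ \ge\ p_0\prod_j(1-r_j^2)
\ \ge\ p_0\Bigl(1-\sum_jr_j^2\Bigr).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:minimax}}\label{app:minimax}

\begin{proof}
\textbf{Step 1: a submodel.}
Let $\QQ$ be the following distribution of one unit. The covariate $X$ is
uniform on $[0,1]^d$. Independently of $X$, the events $\{S=0\}$, $\{T=1\}$ and
$\{S=1,T=0\}$ have probabilities $1/4$, $1/2$ and $1/4$. A source unit has an
independent outcome $Y\sim\text{Bernoulli}(1/2)$. For functions $u,v$ on
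$[0,1]^d$ with $|u|,|v|\le1/2$ and $\int u=0$, define
\[
\frac{d\PP_{u,v}}{d\QQ}=\{1+(1-S)u(X)\}\{1+T(2Y-1)v(X)\}.
\]
This changes the target covariate density to $1+u$ and the regression $\mu_a$ to
$(1+v)/2$, and leaves the rest of the description of $\QQ$ intact. Hence
$f=1+u/4$, $f\rho\pi_a=1/2$, $f(1-\rho)=(1+u)/4$, and
\begin{gather}
\frac1{\rho\pi_a}=2+\frac u2,\qquad
\frac{1-\rho}{\rho\pi_a}=\frac{1+u}2,\qquad
\mu_a=\frac{1+v}2,\label{eq:nuis}\\
\psi_a=\frac12+\frac12\int v+\frac18\int uv,\qquad
\theta_a=\frac12+\frac12\int v+\frac12\int uv.\label{eq:func}
\end{gather}
Below, densities of the sample are taken with respect to $\QQ^n$, and
$c\in(0,1/4]$ is a small constant depending only on
$(\alpha,\beta,d,C,\epsilon_0)$.

First take $u=0$ and $v=\pm c/\sqrt n$. By \eqref{eq:nuis}, these two
distributions lie in both classes. Lemma~\ref{lem:lecam} applies with $p_0=1$,
$r_i=cT_i(2Y_i-1)/\sqrt n$ for $i\le n$, and $\Delta=c/(2\sqrt n)$. Since
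$\sum_ir_i^2\le c^2$, this proves the bound of order $n^{-1/2}$. From now on let
$s<d/4$.

\medskip\noindent
\textbf{Step 2: the hypotheses.}
Put $m=\lceil n^{2/(4s+d)}\rceil$ and $k=m^d$, so that $k\ge n$. Fix a
$C^\infty$ function $H$ with compact support in $(0,1)^d$ such that $|H|\le1$,
$\int H=0$ and $\kappa=\int H^2>0$. Divide $[0,1]^d$ into $k$ cubes
$x_j+[0,1/m]^d$ and set $H_j(x)=H\{m(x-x_j)\}$. For
$\lambda,\lambda'\in\{-1,1\}^k$, take
\[
u=cm^{-\alpha}\sum_j\lambda_jH_j,\qquad v=cm^{-\beta}\sum_j\lambda'_jH_j .
\]
The $H_j$ have disjoint supports, so the derivatives of $u$ of order
$\ell\le\lfloor\alpha\rfloor+1$ are $O(cm^{\ell-\alpha})$, with constants
depending only on $H$ and $\alpha$. Those of order at most
$\lfloor\alpha\rfloor$ are therefore $O(c)$, and those of order
$\lfloor\alpha\rfloor$ have increments at most
\[
O(c)\,m^{\lfloor\alpha\rfloor-\alpha}\min\{1,m\|x-x'\|_2\}
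\le O(c)\,\|x-x'\|_2^{\alpha-\lfloor\alpha\rfloor}.
\]
The same holds for $v$ with $\beta$ in place of $\alpha$. By \eqref{eq:nuis},
all these distributions lie in both classes when $c$ is small.

The two hypotheses are $\lambda'=\lambda$ and $\lambda'=-\lambda$. Under them
$\int v=0$ and $\int uv=\pm\kappa c^2m^{-2s}$. By \eqref{eq:func}, each
functional equals $1/2\pm\Delta$, where $\Delta=\kappa c^2m^{-2s}/8$ for
$\psi_a$ and $\Delta=\kappa c^2m^{-2s}/2$ for $\theta_a$.

\medskip\noindent
\textbf{Step 3: the mixtures.}
Since the supports are disjoint, the likelihood of the sample is
$\prod_j\prod_i(1+\lambda_j\xi_{ij})(1+\lambda'_j\xi'_{ij})$, where
\[
\xi_{ij}=cm^{-\alpha}(1-S_i)H_j(X_i),\qquad
\xi'_{ij}=cm^{-\beta}T_i(2Y_i-1)H_j(X_i).
\]
The product $\prod_i(1+\lambda_j\xi_{ij})$ is a positive function of the sign
$\lambda_j$, so it equals $b_j(1+\lambda_jM_j)$ for statistics $b_j>0$ and
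$M_j\in(-1,1)$. Define $b_j'$ and $M_j'$ from the $\xi'_{ij}$ in the same way.
The likelihood becomes
\[
p_0\prod_j(1+\lambda_jM_j)(1+\lambda_j'M_j'),\qquad p_0=\prod_jb_jb_j' .
\]
Its average over all pairs $(\lambda,\lambda')$ is $p_0$, which is therefore a
probability density. Its average over the pairs with $\lambda'=\pm\lambda$ is
\[
p_\pm=p_0\prod_j(1\pm M_jM_j').
\]
Thus Lemma~\ref{lem:lecam} applies with $r_j=M_jM_j'$.

\medskip\noindent
\textbf{Step 4: counting.}
Let $N_j$ and $N_j'$ count the units in cube $j$ with $S=0$ and with $T=1$,
respectively. Taking logarithms in
$(1+M_j)/(1-M_j)=\prod_i(1+\xi_{ij})/(1-\xi_{ij})$ gives
$\artanh M_j=\sum_i\artanh\xi_{ij}$. As $|\xi_{ij}|\le1/2$, we obtain
\[
|M_j|\le|\artanh M_j|\le2\sum_i|\xi_{ij}|\le2cm^{-\alpha}N_j,
\qquad\text{and likewise}\qquad |M_j'|\le2cm^{-\beta}N_j' .
\]
Because $u$ integrates to zero on every cube, the cubes containing
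$X_1,\dots,X_n$ are independent and uniformly distributed given all the
$(S_i,T_i)$. This is true for every $(\lambda,\lambda')$, and hence under $p_0$.
Conditionally, then, $N_j$ and $N_j'$ are independent binomial variables with at
most $n$ trials and success probability $1/k$. Each has conditional second
moment at most $n/k+(n/k)^2\le2n/k$. Therefore
\[
\sum_j\E_0r_j^2\le k\cdot16c^4m^{-4s}\Bigl(\frac{2n}k\Bigr)^2
=64c^4\,\frac{n^2}{m^{4s+d}}\le\frac14 .
\]
By Lemma~\ref{lem:lecam}, both minimax risks are at least
$3\kappa c^2m^{-2s}/32$. Since $m\le2n^{2/(4s+d)}$, this is at least a positive
constant times $n^{-4s/(4s+d)}$.
\end{proof}

\section{Proof of Theorem \ref{thm:eff}}\label{app:eff}

We drop the subscript $a$ and begin with the bias formula.

\begin{lemma}\label{lem:bias}
Let $\bar\varphi$ and $\bar w$ be formed from nuisance values
$(\bar\rho,\bar\pi,\bar\mu,\bar\tau)$ with $\bar\rho,\bar\pi>0$. Provided the
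terms involved are integrable,
\[
\E\bar\varphi-q\chi=\E\{S\bar w(1-\pi/\bar\pi)(\bar\mu-\mu)\}
+\E\{S(w-\bar w)(\bar\tau-\tau)\}.
\]
\end{lemma}

\begin{proof}
Given $X$ and $S=1$, the expression in braces in $\bar\varphi$ has mean
$(1-\pi/\bar\pi)(\bar\mu-\mu)+\mu-\bar\tau$. Conditioning on $(V,S)$ gives
$\E\{S\bar w(\mu-\bar\tau)\}=-\E\{S\bar w(\bar\tau-\tau)\}$. Conditioning on $V$
gives $\E(G\bar\tau)-q\chi=\E\{Sw(\bar\tau-\tau)\}$. Adding these contributions
proves the formula.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
(i) Write $q\phi=D_1+D_2+D_3$, where
\[
D_1=Tw(Y-\mu)/\pi,\qquad D_2=Sw(\mu-\tau),\qquad D_3=G(\tau-\chi).
\]
The term $D_1$ has mean zero given everything but $Y$, the term $D_2$ has mean
zero given $(V,S)$, and $\E D_3=0$. So the three terms are orthogonal,
$\E\phi=0$ and $\E\phi^2=\sigma^2$.

Let $h$ be bounded with $\E h=0$, and put $d\PP_t=(1+th)\,d\PP$ for small $|t|$.
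A subscript $t$ refers to $\PP_t$. Each conditional law under $\PP_t$ has density
$1+O(t)$, uniformly, with respect to its counterpart under $\PP$. Hence
$\pi_t=\{1+O(t)\}\pi$ and $w_t=\{1+O(t)\}w$. With
$e(X)=\E(|Y-\mu|\mid X,T=1)$, the same fact gives
\begin{align*}
|\mu_t-\mu|&=|\E_t(Y-\mu\mid X,T=1)|\le O(|t|)\,e,\\
|\tau_t-\tau|&=|\E_t\{(\mu_t-\mu)+(\mu-\tau)\mid V,S=1\}|
\le O(|t|)\,\E(e+|\mu-\tau|\mid V,S=1).
\end{align*}
Apply Lemma~\ref{lem:bias} under $\PP_t$, with the nuisance functions of $\PP$ as
the barred values. Since $\E\{Sw(e+|\mu-\tau|)\}=\E|D_1|+\E|D_2|<\infty$, all
terms are integrable and $\E_t\varphi-q_t\chi_t=O(t^2)$. On the other hand,
$\E_t\varphi-q_t\chi=q\E_t\phi=tq\E(\phi h)$ and $q_t=q+O(t)$. Therefore
\begin{equation}\label{eq:path}
\chi_t=\chi+t\,\E(\phi h)+O(t^2).
\end{equation}
The scores $h$ are dense among the mean-zero functions in $L_2(\PP)$, so $\phi$
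is the efficient influence function.

For the local minimax bound we may assume $\sigma>0$ and choose $h$ with
$\E(\phi h)\ne0$. The path has Fisher information $J(t)=\E\{h^2/(1+th)\}$. The
van Trees inequality \citep{gill1995} states that, for any estimator
$\widehat t$ and any absolutely continuous prior density $g$ on a compact
parameter interval that vanishes at the endpoints,
\[
\int\E_t(\widehat t-t)^2g(t)\,dt\ \ge\
\Bigl\{n\int Jg+\int (g')^2/g\Bigr\}^{-1}.
\]
Let $g$ be the density proportional to $(1-n^{2/3}t^2)^2$ on $|t|\le n^{-1/3}$.
Then $\int(g')^2/g=O(n^{2/3})$, so the right side is $\{1+o(1)\}/(n\E h^2)$. Take
$\widehat t=(\widehat\chi-\chi)/\E(\phi h)$. By \eqref{eq:path},
$\widehat\chi-\chi_t=\E(\phi h)(\widehat t-t)+O(n^{-2/3})$ on this interval, and
${\rm TV}(\PP,\PP_t)\to0$ uniformly on it. The local minimax risk in the theorem
is thus at least $\{\E(\phi h)\}^2/\E h^2$. Letting $h\to\phi$ in $L_2(\PP)$
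gives $\sigma^2$.

(ii) We may assume $\epsilon\le1$. Condition on the training sample and apply
Lemma~\ref{lem:bias} with the estimates as the barred values. We have
$|\widehat w|\le1/\epsilon$ and
$\E\{S(w-\widehat w)\mid V\}=(\widehat\rho-\rho)/\widehat\rho$, so
Cauchy--Schwarz gives $|\E(\widehat\varphi-\varphi)|\le R_n/\epsilon^2$. The
conditional variance of $\PP_n(\widehat\varphi-\varphi)$ is at most
$\|\widehat\varphi-\varphi\|^2/n=o_\PP(1/n)$. By Chebyshev's inequality,
\[
\widehat\chi^{dr}-\chi
=\frac{q\,\PP_n\phi+\PP_n(\widehat\varphi-\varphi)}{\PP_nG}
=\frac q{\PP_nG}\bigl\{\PP_n\phi+O_\PP(R_n)+o_\PP(n^{-1/2})\bigr\}.
\]
Since $\PP_nG\to q$ in probability and $\PP_n\phi=O_\PP(n^{-1/2})$, the expansion
follows. The last assertion is the central limit theorem for $\PP_n\phi$.
\end{proof}

\end{document}
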